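# How many tasks it takes to share a representation: linear bandits with arbitrary action sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-task linear bandit an agent plays $N$ tasks for $\tau$ rounds each, and the task parameters lie in an unknown $m$-dimensional subspace of $\mathbb R^d$. The known lower bound on the regret is $(Nm+d\sqrt{mN})\sqrt\tau$. Whether it can be attained on general action sets has been open since 2021. We show that it cannot: a fixed finite action set forces an additional term $d^{5/8}N^{3/4}\sqrt\tau$, up to a logarithm. We also propose strategies showing that this term is sharp. Up to logarithmic factors, we determine the minimax cumulative regret for rank one, with tasks played in parallel or in sequence, and the minimax simple regret of parallel play for every fixed rank. In these settings $d^{5/2}$ tasks are necessary and sufficient to perform as if the subspace were known.

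## 1 Introduction

An agent facing many related bandit problems may hope to solve them faster together than separately. A standard model assumes that the rewards of all tasks are linear in the same few unknown features. The agent must then learn these features from tasks that are individually too short to reveal them.

Yang, Hu, Lee and Du [18] proved the regret lower bound
$$\Omega\big((Nm+d\sqrt{mN})\sqrt\tau\big).\tag{1.1}$$
The first term is the regret of an agent who knows the features, and the second is the cost of estimating them. Most algorithms assume that the action set is a ball or an ellipsoid. For parallel play on the ball, (1.1) was matched in [19], under a task diversity condition (see the discussion in [4]). Sequential play on ellipsoids was studied with diversity in [17] and without it in [4, 5]. Pure exploration with diverse tasks was considered in [3].

For general action sets, Hu, Chen, Jin, Li and Wang [9] obtained
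$$\tilde O\big((N\sqrt{md}+d\sqrt{mN})\sqrt\tau\big)\tag{1.2}$$
in parallel play. They left the gap between (1.1) and (1.2) open. That gap is the subject of this paper.

Formally, let $\mathcal A\subset\mathbb R^d$ be compact. Let $\theta_1,\dots,\theta_N$ span a space of dimension at most $m\le d$, with $|\langle a,\theta_n\rangle|\le1$ for all $a\in\mathcal A$. A *schedule*, fixed in advance, specifies which tasks are active at each time step. Every task is active $\tau$ times. In the *parallel* schedule all tasks are always active, and in the *sequential* one they follow each other.

On the $t$-th activation of task $n$ the agent chooses $a_{n,t}\in\mathcal A$ and observes $\langle a_{n,t},\theta_n\rangle$ plus independent $\mathcal N(0,1)$ noise. At the end it recommends actions $\hat a_n$. The cumulative and simple regrets are
$$R=\sum_{n,t}\max_{a\in\mathcal A}\langle a-a_{n,t},\theta_n\rangle,\qquad r=\frac1N\sum_n\max_{a\in\mathcal A}\langle a-\hat a_n,\theta_n\rangle .$$
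The agent knows everything except the $\theta_n$. We write $R^*$ and $r^*$ for $\sup_{\mathcal A}\inf_{\text{strategy}}\sup_\theta$ of the expected regrets, and put
$$\Psi=N+d\sqrt N+d^{5/8}N^{3/4}.$$

For $\tau\ge d^2$, our results are the following.

- For every rank and every schedule, $R^*=\tilde\Omega(\Psi\sqrt\tau)$. Hence (1.1) is not attainable in general.
- For rank one and every schedule, $R^*=\tilde\Theta(\Psi\sqrt\tau)$.
- For every fixed rank and the parallel schedule, $N\tau\, r^*=\tilde\Theta(\Psi\sqrt\tau)$.
- The upper bounds need no task diversity, no lower bound on the parameter norms and no regularity of $\mathcal A$.

We do not determine the cumulative regret for $m\ge2$, nor the optimal dependence on $m$.

Section 2 describes the strategies, Section 3 states and discusses the guarantees, and Section 4 lists open questions. The proofs are in the appendices.

## 2 The proposed strategies

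Throughout, $|\cdot|$ is the Euclidean norm, $\ell=\log(2dN\tau)$ and $\kappa=\lceil C_0m\ell\rceil$ for a sufficiently large absolute constant $C_0$. The sign $\lesssim$ hides absolute constants that do not depend on $C_0$.

### 2.1 Background: two kinds of measurement

Let
$$K=\operatorname{conv}\{(a-a')/2:a,a'\in\mathcal A\},\qquad \|v\|_*=\max_{g\in K}\langle g,v\rangle .$$
Regret depends on $\theta_n$ only through its inner products with $K$. We therefore work in the span of $K$ and assume it is $\mathbb R^d$.

By Lemma E.1 there are $D=12d$ points $p_i$ of the form $(a-a')/2$ such that every $g\in K$ equals $\sum_i\alpha_ip_i$ with $|\alpha|\le1$. We choose coordinates in which $D^{-1}\sum_ip_ip_i^\top=I$. Then $|g|^2\le D$ on $K$, and $|\theta_n|\le1$.

For an integer $L\ge d$, each of the following measurements takes $O(L)$ rounds of task $n$.

- A **probe** of $g\in K$ returns $\sqrt L\langle g,\theta_n\rangle+\mathcal N(0,1)$. Write $g$ as a convex combination of $d+1$ points $(a_i-a_i')/2$ with weights $\alpha_i$, and play $a_i$ and $a_i'$ each $\lceil\alpha_iL\rceil$ times.
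- A **sweep** returns $\sqrt L\,\theta_n+\mathcal N(0,I_d)$. Play the two actions behind each $p_i$ for $\lceil L/D\rceil$ rounds each, and use least squares.

In both cases we add independent Gaussian noise to make the variance exactly as stated. A probe of $p_i/\sqrt k$ needs only $2\lceil L/k\rceil$ rounds.

### 2.2 Screening and amplification

Multiplying a probe of $g$ by a sweep and summing over tasks estimates $L\sum_n\theta_n\theta_n^\top g$. On the ball this estimate can be normalised and used as the next $g$. This is the noisy power method [7], and related ideas give optimal rates for quadratic bandits on the ball [10, 12]. For a general $K$, both the starting point and the update need a replacement.

**Screening.** For each power of two $k<2D$, draw $\kappa k$ points independently and uniformly from $p_1,\dots,p_D$, and divide them by $\sqrt k$. We call the resulting subset of $K$ a *screening set*. Probing all of it takes $O(\kappa^2L)$ rounds. This division of effort between scales goes back to Levin [14].

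**Amplification.** Lemma D.1 provides a subspace $H$ with two properties. A suitably scaled Gaussian vector in $H$ belongs to $K$, and Gaussian noise in $H^\perp$ is small in the norm $\|\cdot\|_*$. Put $\gamma=1/(2\kappa^2d^{1/4})$. For $y\in\mathbb R^d$ and $0<s\le1/2$ define
$$g_s(y)\in\arg\max\Big\{\langle g,y\rangle-\frac{|P_Hg|^2}{2\gamma}\ :\ g\in\tfrac12(K\cap H)+sK\Big\}.\tag{2.1}$$
This point belongs to $K$. By Lemma D.3 it correlates with the signal in $y$, even when that signal is much smaller than the noise.

### 2.3 A strategy for the cumulative regret in rank one

The strategy has two parts, each divided into *stages*. Within a part, the rounds of a task are cut into *pieces*: $\kappa$ pieces of level $L=d$, then $\kappa$ pieces of level $2d$, and so on. A piece of level $L$ lasts $\kappa^3L$ rounds. It performs, with parameter $L$, the measurements of the stage in which it begins, and fills spare rounds by repeating actions.

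All sums below run over the completed pieces that began in the current stage. If each piece $i$ probes $g$ twice, with outcomes $y_i$ and $y_i'$, we write $q(g)=\sum_iy_iy_i'$. Put
$$u=\kappa^3\sqrt N,\qquad \mathcal M=\kappa^6(d^2+d^{5/4}\sqrt N).$$
The stage $\mathrm{Select}(\mathcal C)$ probes each $g\in\mathcal C$ twice per piece. It ends as soon as $\max_{\mathcal C}q\ge10u$, and returns a maximiser.

**Algorithm 1.**

*Part I.*

1. Draw a screening set $\mathcal S$. Set $g\leftarrow\mathrm{Select}(\mathcal S)$ and $\bar c\leftarrow1/(\kappa\sqrt d)$.
2. While $\bar c\le2^{-7}$:
   - Run a stage in which piece $i$ probes $g$ twice and makes a sweep $Y_i$. End it as soon as $q(g)\ge\mathcal M\bar c^2$.
   - Let $\hat y=\sum_iy_iY_i/(\sum_iy_i^2)^{1/2}$, and let $g^\circ$ maximise $\langle\cdot,\hat y\rangle$ over $K$.
   - Set $g\leftarrow\mathrm{Select}(\mathcal S\cup\{g,g^\circ,g_{32\bar c}(\hat y)\})$, and double $\bar c$.

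*Part II.*

3. Each task probes $g$ with $L=d,2d,\dots$ until an outcome $y$ satisfies $|y|\ge2\sqrt\kappa$. It records $\hat w_n=|y|/\sqrt L$, joins the pool $\operatorname{sign}(y)$, and starts a new sequence of pieces.
4. Each of the two pools keeps an active set, initially $\mathcal A$, and runs stages $j=0,1,\dots$:
   - Piece $i$ makes a sweep $Y_i$ built from the active set and receives the weight $\rho_i=\hat w_n\sqrt L$.
   - The stage ends as soon as $|\rho|^2\ge2^j$.
   - An action $a$ is then removed if $\langle(a'-a)/2,\sum_i\rho_iY_i/|\rho|\rangle>4d\sqrt\kappa$ for some active $a'$.

Step 4 is a weighted form of phased elimination [13].

### 2.4 A strategy for the simple regret in any rank

Here the schedule is parallel and every measurement is made on all tasks. Let $\Theta=\sqrt L\,[\theta_1\cdots\theta_N]$. A probe of $g$ returns $\Theta^\top g$ and a sweep returns $\Theta$, both with standard Gaussian noise.

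The strategy keeps an orthogonal projection $P$ of $\mathbb R^N$ and a list $G$ of points of $K$. Every probe outcome is multiplied by $P$. To *estimate a Gram matrix*, we probe each point twice and symmetrise the matrix of inner products between the first and the second outcomes. Put
$$\lambda_0=\kappa^5d^{1/4}\sqrt N,\qquad B=\sqrt{\kappa N}.$$

**Algorithm 2.** Start with $P=I$ and $G$ empty. Whenever a probe outcome $y$ has $|y|>3B$, set $P\leftarrow P-yy^\top/|y|^2$, empty $G$ and return to step 1. Never use more than $\kappa^5L$ rounds.

1. Estimate the Gram matrix of $G$. Let $(\lambda_j,e_j)$ be the eigenvalues and orthonormal eigenvectors of the estimate.
2. Probe $G$ again and make a sweep $Y$. For each $\lambda_j>\lambda_0$:
   - Let $y_j$ be the combination of the new probe outcomes with coefficients $e_j$.
   - Let $\hat y_j=Yy_j/(3\kappa\sqrt N)$, with Gaussian noise added to make the noise from the sweep standard. This is possible because $|y_j|\le3\kappa\sqrt N$ when $|G|\le\kappa$.
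3. Take as candidates a new screening set and all $g_s(\hat y_j)$ with dyadic $s\in[1/(2d),1/2]$.
4. With new probes, estimate the Gram matrix of $G$ and the candidates. If adding some candidate to $G$ raises $\log\det(I+\hat Q/\lambda_0)$ by at least one, where $\hat Q$ is the estimate restricted to the list, add it and return to step 1.
5. Otherwise make a new sweep $Y$, and output the columns $\hat\theta_n$ of $Y(I-P)/\sqrt L$.

## 3 Theoretical analysis

We assume $\tau\ge d^2$ throughout. The constants $c$ and $C$ are absolute and positive.

**Theorem 3.1.** *For every $m\ge1$ and every schedule,*
$$R^*\ \ge\ N\tau\,r^*\ \ge\ c\Big(N+d\sqrt N+\frac{d^{5/8}N^{3/4}}{\ell}\Big)\sqrt\tau .$$

**Theorem 3.2.** *Let $m=1$. For every action set and every schedule, Algorithm 1 satisfies*
$$\mathbb ER\le C\ell^6\,\Psi\sqrt\tau .$$

**Theorem 3.3.** *For every $m$ and the parallel schedule,*
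$$N\tau\,r^*\le C(m\ell)^8\,\Psi\sqrt\tau .$$

The proofs are in Appendices A, B and C. We ignore logarithms in the comparison that follows.

The new term dominates when $d^{3/2}\ll N\ll d^{5/2}$. For example, take $m=1$ and $N=d^2$. Then (1.1) gives $d^2\sqrt\tau$ and (1.2) gives $d^{5/2}\sqrt\tau$, whereas the minimax regret is $d^{17/8}\sqrt\tau$. Neither earlier bound is tight for fixed action sets. For sequential play on general action sets, we know of no earlier improvement on the single-task rate $Nd\sqrt\tau$.

An agent who knows the subspace has regret $N\sqrt\tau$ at fixed rank. The bound (1.1) suggests that $d^2$ tasks should be enough to match this agent. By Theorem 3.1, $d^{5/2}$ tasks are needed. By Theorems 3.2 and 3.3, that many suffice in their respective settings.

The hard instance for the new term has unit-norm actions and parameters of norm at most one, so it also belongs to the model of [9]. That model allows action sets to change, which our upper bounds do not.

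**Remark 3.1.** Here is the intuition for the exponent. Take $e^h$ random actions, let $v$ be one of them, and let $\theta_n=\pm\varepsilon v$ with random signs. A typical action has correlation $d^{-1/2}$ with $v$, so a task reveals about $(\varepsilon^2\tau/d)^2$ nats. The agent needs $h$ nats to identify $v$. Alternatively, $d/h$ nats let it find better correlated actions, after which learning accelerates. The smaller of these two amounts is largest at $h=\sqrt d$.

## 4 Future work

The shape of the action set changes the number of tasks needed for transfer by a polynomial factor. Several questions remain.

- The cumulative regret for $m\ge2$ is open. Different tasks then have different sets of near-optimal actions, so one needs an analogue of Theorem 3.3 with task-dependent action sets.
- The power of $m$ in Theorem 3.3 was not optimised.
- Our results are statistical. We have not studied the cost of computing $H$ or solving (2.1).

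## Appendix A. Proof of Theorem 3.1

Let $\nu$ be the uniform measure on $\{\pm d^{-1/2}\}^d$, and put
$$h=\sqrt d,\quad T=N(\tau+1),\quad b=12+\log(800T^2),\quad \varepsilon^2=\frac{d^{5/4}}{10b^2(\tau+1)\sqrt N}\le1 .$$
Call $a$ *hot for $v$* if $|\langle a,v\rangle|>b/\sqrt d$.

**Lemma A.1.** *Suppose $b\le h/2$. Draw $a_1,\dots,a_M$ independently from $\nu$, where $M=\lfloor e^{5h}\rfloor$, and let $\mathcal A=\{\pm a_j\}$. Choose $v$ uniformly from this list, and let $\theta_n=\varepsilon s_nv$ with independent uniform signs $s_n$. Consider any agent who knows the list and plays each task $\tau+1$ times. With probability at least $1/2$, it never plays an action that is hot for $v$.*

*Proof.* The assumption gives $h\ge40$ and $T\le e^h$. Fix the agent's internal randomness and order its plays. Denote the actions by $x_1,\dots,x_T$ and the rewards by $y_1,\dots,y_T$.

Let $\mathbb P_0$ be the law under which the rewards are pure noise, independent of the list. For a fixed $v$ in the cube, let $\mathbb P_v$ be the law with $\theta_n=\varepsilon s_nv$. Put $\mu_t=\varepsilon\langle x_t,v\rangle$. The likelihood ratio after $t$ plays is
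$$\mathcal L_t(v)=\prod_n\cosh\Big(\sum\mu_iy_i\Big)\exp\Big(-\frac12\sum\mu_i^2\Big),$$
where the sums run over the plays $i\le t$ of task $n$.

Let $\mathcal G_t(v)$ be the event that, for all $i\le t$, the action $x_i$ is not hot for $v$ and $\mathcal L_i(v)\le e^h$. Define
$$f_t(v)=\mathcal L_t(v)\mathbf 1_{\mathcal G_t(v)},\qquad Z_t=\int f_t\,d\nu .$$
Then $f_t\le e^h$, $f_t\le e^{|y_t|}f_{t-1}$ and $\mathbb E_0Z_t\le1$. In Steps 1 to 3 we draw $v$ from $\nu$, independently of the list. Step 4 returns to the law in the lemma.

*Step 1: little is learned before a hot action is played.* Put $\beta=(\tau+1)\varepsilon^2b^2/d$, so that $5N\beta^2=h/20$. Let $\sigma$ be the first $t$ such that $\mathcal L_t(v)>e^h$, or $x_{t+1}$ is hot, or $t=T$. This is a stopping time, and $\mu_t^2\le\beta/(\tau+1)$ for $t\le\sigma$.

Under $\mathbb P_v$, the conditional law of $y_t$ is a mixture of $\mathcal N(\pm\mu_t,1)$. The mean of its sign is $\tanh S_t$, where $S_t=\sum\mu_iy_i$ runs over the earlier plays of the same task. Its $\chi^2$-divergence from $\mathcal N(0,1)$ equals
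$$\cosh\mu_t^2-1+\tanh^2(S_t)\sinh\mu_t^2\ \le\ \mu_t^2\tanh^2S_t+\mu_t^4 .$$
Up to time $\sigma$, the sum $S_t$ consists of a drift of size at most $\beta$ and a martingale with second moment at most $\beta$. Hence
$$\mathbb E_v[\mathbf 1_{t\le\sigma}\tanh^2S_t]\le2\min(1,\beta^2)+2\beta\le4\beta .$$
The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathbb E_v\log\mathcal L_\sigma\le5N\beta^2$. The negative part of $\log\mathcal L_\sigma$ has mean at most one. Therefore
$$\mathbb P_v(\mathcal L_\sigma>e^h)\le(h/20+1)/h\le1/10 .\tag{A.1}$$

*Step 2: few actions ever look hot.* Put $\delta=1/(400T^2)$ and
$$W_t(a)=\int f_t(v)\mathbf 1\{a\text{ is hot for }v\}\,d\nu(v).$$
Call a point $a$ of the cube *suspect at time $t$* if $W_t(a)>\delta(1+Z_t)$. Let $\alpha$ be the $\nu$-measure of the suspect points. We bound it by hypercontractivity, in the spirit of [11].

Take $\rho=1/h$. Then
$$\prod_{i=1}^d(1+\rho\, d\,a^{(i)}v^{(i)})\ge e^{\sqrt d\langle a,v\rangle-1},\qquad \|f_t\|_{1+\rho}\le(eZ_t)^{1/(1+\rho)}\le e(1+Z_t).$$
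Apply Lemma E.3 to $f_t$ and the indicator of the suspect set, which is symmetric. We get
$$\alpha\,\delta(1+Z_t)\le2e^{2-b}(1+Z_t)\,\alpha^{1/(1+\rho)} .$$
Since $2e^{2-b}/\delta=e^{-10}$, it follows that $\alpha\le e^{-10h}$. The function $W_0$ is constant, so no point is suspect at time zero.

Now work under $\mathbb P_0$ and condition on the rewards. There are at most $(2M)^T\le e^{6hT}$ sequences of signed indices that the agent might play. Fix one of them, and condition on the vectors it uses. The corresponding functions $f_t$ are then fixed, while the unused $a_j$ remain independent draws from $\nu$. The probability that at least $4T$ of them are ever suspect is at most
$$(MTe^{-10h})^{4T}\le e^{-16hT}.$$
Take a union bound over the sequences. Outside an event of $\mathbb P_0$-probability $e^{-10h}$, at most $5T$ indices are ever suspect.

*Step 3: hot actions are unlikely.* We bound the probability that, for some $t$, the event $\mathcal G_{t-1}$ holds and $x_t$ is hot.

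The cases in which $x_t$ is not suspect at time $t-1$ contribute at most
$$\sum_t\delta\,\mathbb E_0(1+Z_{t-1})\le2\delta T .$$

In the remaining cases some $a_j$ first became suspect at a time $i$, the event $\mathcal G_i$ holds, and $a_j$ is hot. At that first time
$$W_i(a_j)\le e^{|y_i|}W_{i-1}(a_j)\le\delta e^{|y_i|}(1+Z_{i-1}).$$
Under $\mathbb P_0$, the reward $y_i$ is independent of $Z_{i-1}$ and $\mathbb E_0e^{|y_i|}\le3$. By Step 2, these cases have probability at most
$$\sum_{i\le T}\mathbb E_0\sum_{j\text{ first suspect at }i}W_i(a_j)\le30\delta T^2+Me^he^{-10h}.$$
The total is below $1/10$. Together with (A.1), this shows that $\mathcal G_T$ has probability at least $4/5$. Equivalently, $\mathbb E_0Z_T\ge4/5$.

*Step 4: placing $v$ in the list.* This is a soft-covering argument, as in [2]. When $v$ is drawn from the list, the probability of $\mathcal G_T$ equals $\mathbb E_0[M^{-1}\sum_jf_T(a_j)]$.

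Condition as in Step 2. By Hoeffding's inequality, the average of $f_T$ over the unused $a_j$ falls below $Z_T-1/10$ with probability at most $\exp(-e^{3h}/100)$. After a union bound over the $e^{6hT}$ sequences, this is at most $e^{-2h}$. Since $Z_T\le e^h$, the probability of $\mathcal G_T$ is at least
$$(1-T/M)\,(4/5-1/10-e^{-h})\ge1/2.\qquad\square$$

*Proof of Theorem 3.1.* An agent may recommend, for each task, a uniformly chosen action that it played there. Hence $R^*\ge N\tau r^*$.

The first two terms are standard.

- Take $\mathcal A=\{\pm e_1\}$ and $\theta_n=\pm e_1/\sqrt\tau$ with independent signs. Flipping one sign changes the law of the observations by divergence $2$, so $r^*\gtrsim1/\sqrt\tau$.
- Take $\mathcal A=\{\pm1\}^d$ and a common parameter in $\{\pm(N\tau)^{-1/2}\}^d$. Flipping one coordinate again gives divergence $2$. Assouad's argument [13, Chapter 24] yields $r^*\gtrsim d/\sqrt{N\tau}$.

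For the third term, suppose first that $b\le h/2$. Treat the recommendations as the last plays in Lemma A.1. With probability at least $1/2$, each has regret at least $\varepsilon/2$. The agent was allowed to depend on the list in any way. So there is a list for which every agent has expected simple regret at least $\varepsilon/4$, and
$$\varepsilon\gtrsim\frac{d^{5/8}}{\ell N^{1/4}\sqrt\tau}.$$
If $b>h/2$, then $d^{5/8}N^{3/4}/\ell\lesssim d^{1/8}N^{3/4}\le N+d\sqrt N$, and the first two terms suffice. $\square$

## Appendix B. Proof of Theorem 3.2

We argue on the typical event of Appendix D. Write $\theta_n=w_nv$ with $\|v\|_*=1$. Then $|w_n|\le1$, and a round of task $n$ costs at most $2|w_n|$.

A piece $i$ of level $L$ in task $n$ has *amplitude* $\omega_i=\sqrt Lw_n$. The *mass* of a stage at a given time is $x=\sum_i\omega_i^2$, summed over its completed pieces. A piece is *regular* unless it is the last piece that its task begins in that stage. Put $c(g)=|\langle g,v\rangle|$.

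**Lemma B.1.** *In each stage of Part I, the regular pieces have total mass at most $2\mathcal M$. If Part I ends, its output satisfies $c(g)\ge2^{-7}$.*

*Proof.* There are at most $\kappa^2N$ pieces. Hence at all times
$$|q(g)-xc(g)^2|\le2\sqrt{\kappa x}\,c(g)+\kappa^2\sqrt N\le\tfrac14xc(g)^2+u .\tag{B.1}$$
Let $c_*=\max_{\mathcal S}c$. Lemma D.2 gives $1/D\le|v|^2\le\kappa c_*^2$. In particular, $c_*/2\ge1/(\kappa\sqrt d)$.

By (B.1), $\mathrm{Select}(\mathcal C)$ returns a point with $c\ge\frac12\max_{\mathcal C}c$. Since $\mathcal S\subset\mathcal C$, its mass before it ends is at most $15u/c_*^2\le\mathcal M$.

We show by induction that $c:=c(g)\ge\max(\bar c,c_*/2)$ whenever the loop condition is checked. This holds initially. Consider the first stage of an iteration. As $\mathcal M\bar c^2\ge10u$, inequality (B.1) gives $x\le2\mathcal M$ before the stage ends, and $xc^2\ge\mathcal M\bar c^2/2$ when it ends. It remains to find a candidate whose value of $c(\cdot)$ is at least $4\bar c$.

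If $c\ge4\bar c$, then $g$ is such a candidate. Otherwise $x\ge\mathcal M/32$ and $c_*\le8\bar c$. We have $\hat y=tv+z$ with $z$ standard Gaussian and
$$|t|\ge\frac{xc-\sqrt{\kappa x}}{\sqrt x\,c+\kappa^{3/2}\sqrt N}\ge\frac14\min\Big(\sqrt x,\ \frac{xc}{\kappa^{3/2}\sqrt N}\Big).$$

If the first entry is the smaller one, then $|t|\ge16d\sqrt\kappa\ge4\|z\|_*$. Hence $c(g^\circ)\ge1/2\ge4\bar c$.

If the second entry is the smaller one, then $|t|\ge\kappa^4d^{5/4}\bar c\ge\kappa^3d^{3/4}$. Lemma D.3 applies to the signal $tv$ with $s=32\bar c$, and gives
$$c(g_s(\hat y))\ge8\bar c-\gamma\sqrt\kappa|v|\ge8\bar c-8\gamma\kappa\bar c\ge4\bar c .$$
This completes the induction. Finally, all regular pieces are completed before the time step at which their stage ends, so the bounds on the mass apply to them. $\square$

*Proof of Theorem 3.2.* We bound four contributions.

*Regular pieces of Part I.* A piece costs at most $2\kappa^3L|w_n|$. The levels of all completed pieces sum to at most $N\tau/\kappa^3$. By Cauchy–Schwarz and Lemma B.1, the regular pieces of one stage cost
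$$\lesssim\kappa^{3/2}\sqrt{N\tau\mathcal M}\lesssim\kappa^{9/2}\Psi\sqrt\tau .$$

*Sign tests.* Orient $v$ so that $\langle g,v\rangle\ge2^{-7}$. A task that finishes step 3 joins the pool $\operatorname{sign}(w_n)$ and has $\hat w_n\asymp|w_n|$. A task that does not finish at parameter $L$ has $|w_n|\lesssim\sqrt{\kappa/L}$. So step 3 costs $\lesssim d+\sqrt{\kappa\tau}$ per task.

*Regular pieces of Part II.* Consider the positive pool; the other is symmetric. At the end of stage $j$, the weighted sweep equals $tv+z$ in the coordinates of the active set, with $t\gtrsim|\rho|\ge2^{j/2}$. The noise satisfies $|\langle(a'-a)/2,z\rangle|\le4d\sqrt\kappa$ for all active $a,a'$.

Thus a maximiser of $\langle\cdot,v\rangle$ is never removed, and every survivor is within $O(d\sqrt\kappa\,2^{-j/2})$ of the maximum. It follows that a piece begun in stage $j$ costs
$$\lesssim\kappa^3L|w_n|\cdot d\sqrt\kappa\,2^{-j/2}.\tag{B.2}$$
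For $j=0$ this is trivial. The regular pieces of stage $j$ have mass $\lesssim2^j$. By Cauchy–Schwarz, their bounds (B.2) sum to $\lesssim\kappa^2d\sqrt{N\tau}$.

*Irregular pieces.* Part I and each pool have at most $\kappa/2$ stages. Within a part, a task therefore has at most $\kappa/2$ irregular pieces, and each of its completed levels contains at least $\kappa/2$ regular ones. Match each irregular piece of level $L>d$ with a distinct regular piece of level $L/2$ of the same task. The latter began earlier, so its cost bound is at least half as large. Pieces of level $d$ cost $\lesssim\kappa^4Nd\le\kappa^4N\sqrt\tau$ in total.

Summing over the stages gives $R\lesssim\kappa^6\Psi\sqrt\tau$. The atypical event adds $O(1)$ to the expectation. $\square$

## Appendix C. Proof of Theorem 3.3

Let $d\le L\le\tau$, and argue on the typical event of Appendix D. Put $\xi_g=P\Theta^\top g$. Let $\Xi$ be the matrix with columns $\xi_g$ for $g\in G$, and define
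$$Q=\Xi^\top\Xi,\qquad V=\Xi\Xi^\top+\lambda_0I,\qquad\phi(g)=\xi_g^\top V^{-1}\xi_g .$$
The first lemma uses the determinant potential familiar from [1].

**Lemma C.1.** *Algorithm 2 changes $P$ at most $\kappa$ times, keeps $|G|<\kappa$, and finishes within $\kappa^5L$ rounds. In its last pass, every candidate has $\phi(g)\le2$.*

*Proof.* Suppose a probe of $g$ returns $y$ with $|y|>3B$, and let $\rho=y/|y|$. The noise has norm at most $B$. Hence $|\xi_g|\ge2$ and $\langle\xi_g,\rho\rangle^2\ge\frac89|\xi_g|^2$. The update multiplies $\det(I+D\,\Theta P\Theta^\top)$ by
$$1-(\Theta\rho)^\top(I/D+\Theta P\Theta^\top)^{-1}\Theta\rho\ \le\ 1-\frac{\langle\xi_g,\rho\rangle^2}{|g|^2/D+|\xi_g|^2}\ \le\ \frac12 .$$
This determinant lies between $1$ and $(1+DLN)^m$. So there are at most $\kappa$ updates.

Every probed point that causes no update has $|\xi_g|\le4B$. The entries of an estimated Gram matrix then have errors of at most $7B\sqrt\kappa=7\kappa\sqrt N$. For a list of at most $\kappa$ points,
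$$\|\hat Q-Q\|\le\lambda_0/\kappa^2,\tag{C.1}$$
and $\log\det(I+\hat Q/\lambda_0)$ is within $2/\kappa$ of its true value.

Adding $g$ raises the true value by $\log(1+\phi(g))$. An accepted candidate therefore raises it by at least $0.9$, and a candidate that fails the test has $\phi(g)\le2$. Since $Q$ has rank at most $m$, the true value for a list of at most $\kappa$ points is at most
$$m\log(1+16\kappa^2N/\lambda_0)\le\kappa/2 .$$
Hence $|G|<\kappa$. There are $O(\kappa^2)$ passes, each taking $O(\kappa^2L)$ rounds. $\square$

**Lemma C.2.** *In the last pass, $\Lambda:=\max_{g\in K}|\xi_g|$ satisfies $\Lambda^2\le\kappa^9(N+d^{5/4}\sqrt N)$.*

*Proof.* Suppose not. Let $g^*$ attain the maximum and write $\xi^*=\xi_{g^*}$. Lemmas C.1 and D.2 give
$$D^{-1}\sum_i\phi(p_i)\le\kappa,\qquad\phi(g^*)\le D\kappa .\tag{C.2}$$

*Some eigenvector is aligned with $\xi^*$.* Put $\eta_j=\Xi e_j$. We use the identity
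$$\phi(g^*)=\min\Big\{|\alpha|^2+|e|^2/\lambda_0:\ \xi^*=\sum_j\alpha_j\eta_j+e\Big\}.$$
Take a minimiser, and let $\xi'=\sum_{\lambda_j>\lambda_0}\alpha_j\eta_j$. By (C.1) and (C.2),
$$|\xi^*-\xi'|\le\sqrt{2\lambda_0}\,|\alpha|+|e|\le\sqrt{3\lambda_0D\kappa}\le\Lambda/2 .$$
Thus $\langle\xi^*,\xi'\rangle\ge\Lambda^2/2$. By (C.1) again, $\sum_{\lambda_j>\lambda_0}\alpha_j^2\lambda_j\le2|\xi'|^2\le\frac92\Lambda^2$. Cauchy–Schwarz now gives
$$\sum_{\lambda_j>\lambda_0}\langle\xi^*,\eta_j\rangle^2/\lambda_j\ge\Lambda^2/18 .$$
So there is a $j$ with $\lambda:=\lambda_j>\lambda_0$ and $|\langle\xi^*,\eta_j\rangle|\ge\Lambda\sqrt\lambda/\kappa$. Also $\lambda\le2\|Q\|\le32\kappa^2N$.

*The signal in $\hat y_j$.* Let $\rho$ be the projection of $y_j$ onto the row space of $\Theta P$. This space has dimension at most $m$, so $|\rho-\eta_j|\le\sqrt\kappa$. We have $\hat y_j=v+z$ with $v=\Theta\rho/(3\kappa\sqrt N)$. Therefore
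$$h:=\|v\|_*\ge\frac{|\langle\xi^*,\rho\rangle|}{3\kappa\sqrt N}\ge\frac{\Lambda\sqrt\lambda}{\kappa^3\sqrt N}\ge\kappa^4d^{3/4}.\tag{C.3}$$

Next, $\eta_j^\top V\eta_j=|Qe_j|^2+\lambda_0|\eta_j|^2\le6\lambda^2$ by (C.1), and $\kappa\|V\|\le\lambda_0^2$. Hence $(\rho^\top V\rho)^{1/2}\le4\lambda$, and for every $g$,
$$|\langle g,v\rangle|\le\frac{4\lambda\sqrt{\phi(g)}}{3\kappa\sqrt N}.$$
In particular, every candidate has $\langle g,v\rangle\le\lambda/\sqrt N$. Averaging the square of the last display over the $p_i$ and using (C.2) gives $|v|\le\lambda/\sqrt N$.

*The contradiction.* Let $s$ be the largest dyadic number not exceeding $\min(1/2,\gamma h/(2D))$. By (C.3), $s\ge1/(2d)$, so $g_s(\hat y_j)$ is a candidate. Lemma D.3 and the last two bounds give
$$sh/4\le2\lambda/\sqrt N .$$
If $s=1/2$, then (C.3) yields $\Lambda^2\le256\kappa^6\lambda\le\kappa^9N$. Otherwise $s\ge\gamma h/(4D)$, and (C.3) yields
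$$\Lambda^2\le32D\kappa^6\sqrt N/\gamma\le\kappa^9d^{5/4}\sqrt N .$$
Both conclusions contradict the assumption. $\square$

*Proof of Theorem 3.3.* Let $L=\lfloor\tau/\kappa^5\rfloor$. If $L<d$, then $\tau\ge d^2$ implies $\sqrt\tau<\kappa^5$, and the claim follows from $r\le2$. Otherwise run Algorithm 2, and recommend maximisers of $\langle\cdot,\hat\theta_n\rangle$ over $\mathcal A$.

Let $E$ be any $d\times N$ matrix with columns $E_n$, and let $\Pi$ be the projection onto its row space. Then $\langle g,E_n\rangle^2\le|E^\top g|^2\,\Pi_{nn}$. Hence
$$\sum_n\|E_n\|_*^2\le\operatorname{rank}(E)\max_{g\in K}|E^\top g|^2 .$$

The estimation error is $Z(I-P)-\Theta P$, where $Z$ is the noise of the final sweep. Apply the inequality to each term. The first has rank at most $\kappa$ and contributes at most $12\kappa^3d^2$. The second contributes at most $m\Lambda^2$. By Lemma C.2,
$$\sum_n\|\hat\theta_n-\theta_n\|_*^2\le\frac{\kappa^{10}}{L}\big(N+d^2+d^{5/4}\sqrt N\big).$$
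The simple regret of task $n$ is at most $2\|\hat\theta_n-\theta_n\|_*$. Cauchy–Schwarz gives $N\tau r\lesssim\kappa^8\Psi\sqrt\tau$. The atypical event adds $O(1)$ to the expectation of $N\tau r$. $\square$

## Appendix D. Formal treatment of the building blocks

Let $\|\cdot\|_K$ be the norm whose unit ball is $K$, and let $z\sim\mathcal N(0,I_d)$.

**Lemma D.1.** *There is a subspace $H$ such that*
$$\mathbb E\|P_Hz\|_K\lesssim d^{1/4}\log(2d),\qquad\mathbb E\|P_{H^\perp}z\|_*\le d^{3/4}.$$

*Proof.* Take $S$ from Lemma E.2. Replacing it by $(SS^\top)^{1/2}$ changes neither of the two Gaussian laws there, so we may assume that $S$ is positive definite. Rescale it so that $\mathbb E\|S^{-1}z\|_*=d^{3/4}$.

Let $H$ be spanned by the eigenvectors of $S$ with eigenvalue at least one. Then $P_H\preceq S^2$ and $P_{H^\perp}\preceq S^{-2}$. The claim follows because the expected norm of a centred Gaussian vector is monotone in its covariance. $\square$

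**Lemma D.2.** *Let $\phi$ be a fixed nonnegative quadratic form and $\mathcal S$ a screening set. With probability at least $1-\kappa e^{-\kappa}$,*
$$\frac1D\max_K\phi\le\frac1D\sum_i\phi(p_i)\le\frac\kappa2\max_{\mathcal S}\phi .$$

*Proof.* The first inequality follows from $g=\sum_i\alpha_ip_i$ with $|\alpha|\le1$, by Cauchy–Schwarz.

Put $\phi^*=\max_{\mathcal S}\phi$. For each $k$, the $\kappa k$ draws miss the $\lceil D/k\rceil$ points with the largest $\phi(p_i)$ with probability at most $e^{-\kappa}$. If they do not miss, fewer than $D/k$ points have $\phi(p_i)>k\phi^*$. For the largest $k$ there are no such points. Summing over the ranges $(k\phi^*,2k\phi^*]$ bounds the average by $(1+2\log_2(4D))\phi^*$. $\square$

**The typical event.** Let $\zeta$ be standard Gaussian in $\mathbb R^k$. Let $w$ be a vector and $F$ a subspace of dimension at most $m$, both independent of $\zeta$. By Gaussian concentration and Lemma D.1, each of the following fails with probability at most $2e^{-c\kappa}$:
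$$|\zeta|\le\sqrt{\kappa k},\qquad|\langle w,\zeta\rangle|\le\sqrt\kappa|w|,\qquad|P_F\zeta|\le\sqrt\kappa,$$
$$\gamma P_Hz\in\tfrac12K,\qquad\|P_{H^\perp}z\|_*\le\kappa d^{3/4}.$$
The proofs use these bounds and Lemma D.2 at most $(\kappa dN\tau)^{O(1)}$ times.

For a stage of Algorithm 1, we condition on the history at its start and, in Part II, on all sign tests. We then imagine that the stage never ends, and require the bounds at every later time. This covers its random end.

For large $C_0$, all the bounds hold together with probability at least $1-1/(N\tau)$. We call this event *typical*.

**Lemma D.3.** *Let $y=v+z$, where $z$ satisfies the bounds above with $w=P_Hv$. Suppose that $h=\|v\|_*\ge4\kappa d^{3/4}$ and $0<s\le\min(1/2,\gamma h/(2D))$. Then*
$$\langle g_s(y),v\rangle\ge sh/4-\gamma\sqrt\kappa\,|v| .$$

*Proof.* Up to an additive constant, the objective in (2.1) equals
$$\langle g,v\rangle+\langle g,P_{H^\perp}z\rangle-\frac{|P_Hg-\gamma P_Hz|^2}{2\gamma}.$$
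On the feasible set, the middle term has absolute value at most $s\|P_{H^\perp}z\|_*\le sh/4$.

Choose $g^*\in K$ with $\langle g^*,v\rangle=h$. The point $\gamma P_Hz+sg^*$ is feasible. Comparing it with the maximiser gives
$$\langle g_s(y),v\rangle+\frac{sh}4\ \ge\ \gamma\langle P_Hz,v\rangle+sh-\frac{sh}4-\frac{s^2D}{2\gamma}.$$
The claim follows because $s^2D/(2\gamma)\le sh/4$. $\square$

## Appendix E. Quoted results

**Lemma E.1** (volumetric spanners [8]). *Every compact set in $\mathbb R^d$ contains points $p_1,\dots,p_{12d}$, with repetitions allowed, such that each of its points equals $\sum_i\alpha_ip_i$ for some $\alpha$ with $|\alpha|\le1$.*

**Lemma E.2** (the $MM^*$ estimate [6, 16]). *For every norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, there is an invertible matrix $S$ such that, for $z\sim\mathcal N(0,I_d)$,*
$$\mathbb E\|Sz\|\cdot\mathbb E\|S^{-\top}z\|_*\le Cd\log(2d).$$

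**Lemma E.3** (two-function hypercontractivity [15, Chapter 10]). *Let $x,x'$ be independent and uniform on $\{\pm1\}^d$. For nonnegative functions $f,f'$ and $0\le\rho\le1$,*
$$\mathbb E\Big[f(x)f'(x')\prod_i(1+\rho x_ix_i')\Big]\le\|f\|_{1+\rho}\|f'\|_{1+\rho}.$$

## References

[1] Y. Abbasi-Yadkori, D. Pál, Cs. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] P. Cuff. Soft covering with high probability. ISIT, 2016.

[3] Y. Du, L. Huang, W. Sun. Multi-task representation learning for pure exploration in linear bandits. ICML, 2023.

[4] T. Duong, Z. Wang, C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.

[5] T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

[6] T. Figiel, N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. Israel Journal of Mathematics, 1979.

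[7] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.

[8] E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. JMLR, 2016.

[9] J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.

[10] B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.

[11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[12] T. Lattimore, B. Hao. Bandit phase retrieval. NeurIPS, 2021.

[13] T. Lattimore, Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] L. Levin. One-way functions and pseudorandom generators. Combinatorica, 1987.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

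[16] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*, Chapters 2–3. Cambridge University Press, 1989.

[17] Y. Qin, T. Menara, S. Oymak, S. Ching, F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. IEEE Open Journal of Control Systems, 2022.

[18] J. Yang, W. Hu, J. D. Lee, S. S. Du. Impact of representation learning in linear bandits. ICLR, 2021.

[19] J. Yang, Q. Lei, J. D. Lee, S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
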